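# Hierarchical Learning and a Refinement of Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a finite game be played repeatedly by $N$ agents in each role, ranked from 1 to $N$, so that:

1. each agent sorts the periods into finitely many classes, finely enough to tell what all agents of lower rank are doing and how those in her own role classify the period, and
2. within each class she follows fictitious play, breaking ties in any way.

Nobody needs to randomize, and any one agent may be badly calibrated. Nevertheless, every limit point of the empirical distribution of play satisfies the correlated equilibrium inequalities to within $(1+m^2/8)/N$, when payoffs lie in $[0,1]$ and each role has at most $m$ actions. As $N$ grows, the limit points approach a subset of the correlated equilibria, which we call staggered. This subset is exactly the set of limits if agents may also condition on the calendar and make errors that vanish with $N$. In Shapley's game the only staggered outcome is the Nash equilibrium, and in the long run a large hierarchy is near it in most periods.

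## 1 Introduction

The oldest model of learning in games is fictitious play, in which a player best replies to the past frequencies of the others' actions. It is essentially what a Bayesian does if she takes her environment to be stationary. As a foundation for equilibrium it has a well known defect. Shapley (1964) gave a game in which it cycles forever, and Foster and Vohra (1997) observed that the cycle does not even approach the correlated equilibria.

Foster and Vohra proposed to ask more of the forecasts. If each player's forecasts are calibrated, and she best replies with a fixed tie-breaking rule, then play approaches the correlated equilibria in every game. Their purpose was to connect Bayesian beliefs with equilibrium, and two difficulties remain in that connection.

The first is that a Bayesian cannot ensure that she is calibrated. She expects to be (Dawid 1982). But her forecast is a deterministic function of the past, and every such forecast fails on some sequence (Oakes 1985). The second is that calibration does not select. Foster and Vohra show that in almost every game, every correlated equilibrium is a limit of calibrated learning.

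Most later work protects each player individually. She randomizes in a prescribed way (Fudenberg and Levine 1999, Hart and Mas-Colell 2000). Or everyone adopts one forecast, found by solving a fixed point problem in each period (Kakade and Foster 2008, Foster and Hart 2018). Or her prior is assumed to contain a grain of the truth (Kalai and Lehrer 1993), an assumption that is hard to meet for all players at once (Nachbar 1997).

In this paper no individual is protected. The agents are ordinary fictitious players, and some of them keep statistics on others. An agent may notice, for example, that when her neighbor plays Heads it has usually paid to play Tails. She can be fooled in her turn, but only in a way that those who watch her can use. We show that this cannot go on for long. In a chain of fictitious players of any length, facing any sequence of outcomes, the *sum* of the long run regrets is bounded by a constant (Theorem 1). A large society of this kind therefore plays an approximate correlated equilibrium in every game.

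A related statement holds for other Bayesians (Theorem 2). Their priors may be arbitrary, provided each gives positive weight to one simple theory built on the rounded forecasts of those before her. On every sequence, and at every late enough date, most members of a long chain are then nearly calibrated.

This kind of learning also selects. When agents watch the lower ranks of all roles, play approaches the *staggered equilibria* (Theorem 3). These are correlated equilibria that need no umpire. They arise when players move at independent random times while a public signal unfolds. In every game, each staggered equilibrium is approached by hierarchies whose agents may use the calendar and make vanishing errors (Theorem 4). In Shapley's game, only the Nash equilibrium remains (Theorem 5).

These are long run results: time goes to infinity first, and the number of agents second. The agents are myopic and take the play of others as given. Section 2 has the definitions, Sections 3 to 5 have the theorems, and the Postscript discusses the closest earlier arguments.

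## 2 Notation and Definitions

There are $n$ roles. Role $i$ has a finite set $S_i$ of actions and a payoff function $u_i:S\to[0,1]$, where $S=S_1\times\dots\times S_n$. Payoffs are extended multilinearly to mixed actions. Let $m=\max_i|S_i|$.

**Definition:** *A distribution $D$ on $S$ is an $\epsilon$-correlated equilibrium if, for every $i$ and every $\Phi:S_i\to S_i$, replacing $a_i$ by $\Phi(a_i)$ raises the expected payoff of $i$ under $D$ by at most $\epsilon$. The set of those with $\epsilon=0$ is denoted by $\pi$.*

Each role is filled by $N$ agents, who choose pure actions. Let $\xi^i_t$ be the distribution of actions in role $i$ in period $t$, and call $\xi_t=(\xi^1_t,\dots,\xi^n_t)$ the *state*. Agents are matched at random, so action $b$ in role $i$ earns $v^i_t(b)=u_i(b,\xi^{-i}_t)$. The empirical distribution of play is

$$D_T=\frac1T\sum_{t\le T}\xi^1_t\otimes\dots\otimes\xi^n_t .$$

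The next definitions concern a single role, so we drop the index $i$. They make sense for any sequence of payoff vectors $v_t$ with entries in $[0,1]$.

A *classification* is a sequence $\omega=(\omega_t)$ with values in a finite set. The periods in which it takes a given value form a *class*. Each agent has a classification $\omega$ and a sequence of actions $a=(a_t)$. Let $\bar v_t$ be the average payoff vector over the earlier periods in the class of $t$, or zero if there are none. Her *shortfall* in period $t$ is

$$e_t=\max_b\bar v_t(b)-\bar v_t(a_t).$$

**Definition:** *The tolerance of an agent is $\limsup_T\frac1T\sum_{t\le T}e_t$. She is a fictitious player if her tolerance is zero.*

With one class and $e_t=0$, this is classical fictitious play with arbitrary tie-breaking. The definition also covers a Bayesian who takes outcomes to be i.i.d. within each class, with independent Dirichlet priors. More generally it covers, class by class, the asymptotically empirical and myopic rules of Fudenberg and Kreps (1993). If such an agent observes only her own matches, she is still a fictitious player with probability one, by the strong law for bounded martingale differences.

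**Definition:** *One agent sees another if the current class and action of the second are a fixed function of the current class of the first. A chain is a list of agents $1,\dots,L$, each seeing the one before, together with a final classification $\omega^{L+1}$ that determines the class and action of agent $L$.*

Seeing is transitive. It may be literal, with agents moving in turn. It may also be deductive: moves are simultaneous, but one agent knows another's rule and works out what it prescribes.

**Definition:** *A hierarchy is a ranking of the agents of each role from 1 to $N$ such that each role forms a chain, and $\omega^{i,k+1}$ determines the current actions of ranks $1,\dots,k$ in every role, for all $i$ and all $k\le N$.*

In the *plain hierarchy*, rank 1 uses classical fictitious play, and rank $k$ runs a separate fictitious play for each configuration of the actions of the lower ranks. If these actions are observed, nobody needs to know another's payoffs.

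Finally we define regret. Let $W_T$ be an agent's average payoff up to $T$. The best average payoff available in hindsight from a classification $\omega$ is

$$B_T(\omega)=\frac1T\sum_{\text{classes }c}\ \max_b\sum_{t\in c,\ t\le T}v_t(b).$$

It lies in $[0,1]$ and does not decrease when $\omega$ is refined. The agent's *regret* is $B_T(\omega,a)-W_T$, where $(\omega,a)$ sorts periods by her class and her action. For agent $k$ of a chain we use

$$R^k_T=B_T(\omega^{k+1})-W^k_T ,$$

which is at least her regret.

## 3 Hierarchies and Correlated Equilibrium

A single fictitious player can be wrong in every period. The first theorem limits how many members of a chain can be.

**Theorem 1** *Let $(v_t)$ be any sequence of payoff vectors with at most $m$ entries, all in $[0,1]$.*

*(a) In a chain of fictitious players of any length $L$,*
$$\limsup_{T\to\infty}\ \sum_{k=1}^L R^k_T\le 1+\frac{m^2}{8}.$$

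*(b) Suppose that in a finite set of fictitious players, among any $w+1$ of them one sees another. Then the limsup of the sum of their regrets is at most $(1+m^2/8)\,w$.*

PROOF: Put $\tilde R^k_T=B_T(\omega^k)-W^k_T$. Then

$$\sum_k R^k_T=B_T(\omega^{L+1})-B_T(\omega^1)+\sum_k\tilde R^k_T\le 1+\sum_k\tilde R^k_T. \tag{1}$$

So it is enough to bound the limsup of the last sum by $m^2/8$. Take a sequence of horizons $T$ along which that limsup is attained.

Call the classes of $\omega^{L+1}$ *cells*. For a union $c$ of cells and $\tau\in[0,1]$, let

$$\mu^T_c(\tau)=\frac1T\,\#\{t\in c:t\le\tau T\},\qquad U^T_c(\tau)=\frac1T\sum_{t\in c,\ t\le \tau T}v_t .$$

Every coordinate of these functions is within $1/T$ of a nondecreasing 1-Lipschitz function. There are finitely many cells, so along a subsequence they all converge uniformly to Lipschitz limits $\mu_c$ and $U_c$. We suppress $\tau$, write a dot for the derivative in $\tau$, and put $V_c=\max_bU_c(b)$. Almost everywhere, $0\le\dot U_c(b)\le\dot\mu_c$, and the $\dot\mu_c$ of the cells add to one.

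Fix agent $k$. Let $c$ range over her classes, and let $ca$ be the part of $c$ in which she plays $a$. Both are unions of cells. By the definition of the shortfall,

$$\sum_{c,a}\ \frac1T\sum_{t\in ca,\ t\le T}\Big[\max_bU^T_c(b)-U^T_c(a)\Big]_{\tau=(t-1)/T}\le\frac1T\sum_{t\le T}e_t\longrightarrow0 .$$

The left side converges to $\sum_{c,a}\int_0^1(V_c-U_c(a))\,\dot\mu_{ca}\,d\tau$. Hence, for almost every $\tau$,

$$\dot\mu_{ca}>0\quad\text{implies}\quad U_c(a)=V_c. \tag{2}$$

Also,

$$\lim\tilde R^k_T=\int_0^1\sum_c\Big(\dot V_c-\sum_a\dot U_{ca}(a)\Big)\,d\tau. \tag{3}$$

Fix $\tau\in(0,1)$ at which all the derivatives exist and all the almost everywhere statements above hold. If $U_c(a)=V_c$, then the nonnegative function $V_c-U_c(a)$ has a minimum at $\tau$, so $\dot U_c(a)=\dot V_c$. Choose one such maximizing action $b$. The term of (3) that belongs to $c$ is

$$\sum_a\big(\dot U_{ca}(b)-\dot U_{ca}(a)\big). \tag{4}$$

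Only actions $a\ne b$ with $\dot\mu_{ca}>0$ contribute. For such an $a$, consider the numbers $d_{a'}=\dot U_{ca'}(b)-\dot U_{ca'}(a)$, one for each action $a'$. By (2), $a$ is also a maximizer, so these numbers add to $\dot U_c(b)-\dot U_c(a)=0$. Therefore

$$d_a\le\frac12\sum_{a'}|d_{a'}|=\frac12\Big(\sum_{a'}|d_{a'}|-\Big|\sum_{a'}d_{a'}\Big|\Big).$$

The last expression is nonnegative for every pair of actions, and different $a$ in (4) give different pairs $\{a,b\}$. Define $\psi(x)=\sum_{\{a,a'\}}|x(a)-x(a')|$, summing over unordered pairs. Then (4) is at most

$$\frac12\Big(\sum_{a}\psi(\dot U_{ca})-\psi(\dot U_c)\Big).$$

Let $\Psi^k$ be the sum of $\psi(\dot U_c)$ over the classes of $\omega^k$. The function $\psi$ is subadditive, and $\omega^{k+1}$ refines the sets $ca$. So the integrand in (3) is at most $(\Psi^{k+1}-\Psi^k)/2$.

Summing over $k$ leaves at most $\Psi^{L+1}/2$. Since $\psi$ is convex, its maximum on the unit cube is attained at a vertex and is at most $m^2/4$. Thus $\psi(\dot U_c)\le\dot\mu_c\,m^2/4$ for each cell, and $\Psi^{L+1}\le m^2/4$. Integrating over $\tau$ proves (a).

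For (b), order agents who see each other arbitrarily, so that seeing gives a partial order. By Dilworth's (1950) theorem, a finite partial order with no $w+1$ pairwise incomparable elements can be partitioned into at most $w$ chains. Apply (a) to each. □

**Corollary** *Suppose that all agents are fictitious players, and that among any $w+1$ agents of the same role one sees another. Then, in any game, every limit point of $D_T$ is a $(1+m^2/8)\,w/N$-correlated equilibrium. In a hierarchy one can take $w=1$.*

PROOF: The gain to role $i$ from $\Phi$ under $D_T$ is the average, over its agents, of $\frac1T\sum_{t\le T}[v^i_t(\Phi(a_t))-v^i_t(a_t)]$. Each of these terms is at most that agent's regret. □

The dependence on $w$ in Theorem 1 cannot be improved. Take any partial order that specifies who must see whom, and a set $A$ of $w$ pairwise incomparable agents. Let $v_t$ be $(1,0)$ in odd periods and $(0,1)$ in even ones.

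- Members of $A$ have one class and always take the action that pays 0.
- Agents above a member of $A$ classify by parity and take the action that pays 1.
- All others have one class and always take the first action.

Every shortfall is zero, everyone sees those below her, and the total regret is at least $w$.

Must the agents be so simple? Suppose instead that an agent is a Bayesian who forecasts an outcome $y_t$ in a finite set $\mathcal Y$. She may entertain any theories about $y_t$, given the past and her current class. One possible theory is that outcomes are i.i.d. within each class, with independent uniform priors. Let $q_t$ be the forecast of this theory, and $p_t$ her own. If her prior gives the theory weight $\lambda>0$, Bayes' rule implies

$$\prod_{t\le T}p_t(y_t)\ge\lambda\prod_{t\le T}q_t(y_t)\qquad\text{for all }T. \tag{5}$$

**Definition:** *An agent is open-minded if (5) holds for some $\lambda>0$. A chain reveals forecasts to accuracy $\delta$ if each $\omega^{k+1}_t$ determines a probability vector $\hat p^k_t$, the rounded forecast, with $p^k_t\le(1+\delta)\hat p^k_t$ in every coordinate.*

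For example, round each probability up to a multiple of $\delta/|\mathcal Y|$ and normalize.

As in Foster and Vohra (1997), the *calibration score* of the forecasts $\hat p^k$ is

$$K^k_T=\frac1T\sum_p\Big\|\sum_{t\le T:\ \hat p^k_t=p}(\mathbf 1_{y_t}-p)\Big\|_1,$$

where $\mathbf 1_y$ is the unit vector of $y$.

**Theorem 2** *Let a chain of $L$ open-minded agents reveal forecasts to accuracy $\delta$, and put $\beta=\sqrt{2\delta+2(\ln|\mathcal Y|)/L}$. On every sequence of outcomes,*
$$\limsup_{T\to\infty}\frac1L\sum_kK^k_T\le\beta .$$
*If $v_t=u(\cdot,y_t)$ for a payoff function $u$ with values in $[0,1]$, and each agent best replies to $p^k_t$ or to $\hat p^k_t$, then also $\limsup_T\frac1L\sum_kR^k_T\le\beta+2\delta$.*

PROOF: Let $H^k$ be the empirical conditional entropy, up to $T$, of the outcome given $\omega^k$.

Consider a class with $\ell$ periods and empirical entropy $H$. The uniform prior makes all vectors of outcome counts equally likely, and there are at most $(\ell+1)^{|\mathcal Y|}$ of them. The sequences with the observed counts are equally likely, and there are at most $e^{\ell H}$ of them. So the observed sequence has probability at least $(\ell+1)^{-|\mathcal Y|}e^{-\ell H}$. With (5), this gives

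$$-\frac1T\sum_{t\le T}\ln p^k_t(y_t)\le H^k+o(1).$$

Let $\rho^k_t$ be the empirical distribution, up to $T$, of the outcomes in the class of $\omega^{k+1}$ that contains $t$. The rounded forecast is constant on this class. Writing $\mathrm{KL}$ for relative entropy, we get

$$-\frac1T\sum_{t\le T}\ln p^k_t(y_t)\ge H^{k+1}+\frac1T\sum_{t\le T}\mathrm{KL}(\rho^k_t\,\|\,\hat p^k_t)-\delta .$$

Combine the two bounds and sum over $k$. The entropies telescope, so the average of the relative entropies over $k$ and $t$ is at most $\beta^2/2+o(1)$. By the inequalities of Pinsker and Jensen, the average of $\|\rho^k_t-\hat p^k_t\|_1$ is at most $\beta+o(1)$. This bounds the average calibration score, by the triangle inequality.

For the second claim, $a^k_t$ is constant on each class of $\omega^{k+1}$, so

$$R^k_T=\frac1T\sum_{t\le T}\big[\max_bu(b,\rho^k_t)-u(a^k_t,\rho^k_t)\big].$$

If $a^k_t$ is a best reply to $p$, the bracket is at most $\|\rho^k_t-p\|_1$. Finally, $\|p^k_t-\hat p^k_t\|_1\le2\delta$. □

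Oakes' theorem thus applies to each of these Bayesians separately. But no sequence can keep many of them badly calibrated at the same time.

## 4 Staggered Equilibrium

Which correlated equilibria can a hierarchy learn? To answer this we keep a record of how the state is built up, rank by rank.

A *path* is a family $C=(C^i_s)$, with $i=1,\dots,n$ and $s\in[0,1]$. Here $C^i_s$ is a nonnegative vector indexed by $S_i$, whose coordinates are nondecreasing in $s$ and add to $s$. It records the actions of the lowest fraction $s$ of role $i$, so $C_1$ is the state. Paths form a compact space under the uniform norm.

Let $x^i_s$ be the left derivative of $C^i$ at $s$. It is a mixed action and exists for almost every $s$; elsewhere give it a fixed value. Let $\mathcal F_s$ be the $\sigma$-field generated by the path, in all roles, up to $s$. Given a probability distribution $P$ on paths, write

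$$v^i=u_i(\cdot,C^{-i}_1),\qquad z^i_s=E(v^i\mid\mathcal F_s).$$

**Definition:** *$P$ is a staggered equilibrium if, for every $i$ and almost every $s$, with probability one $x^i_s$ puts weight only on actions that maximize $z^i_s$. The outcome of $P$ is $E(C^1_1\otimes\dots\otimes C^n_1)$. Let $\Sigma$ be the set of staggered equilibria, and $\sigma$ the set of their outcomes.*

The definition can be read without populations. A public signal traces out $C$. Each of $n$ players is called at an independent, uniformly distributed time. She sees the signal so far, but not the times or actions of the others. Given the path, the others' actions are then independent with distributions $C^j_1$. So the definition says that it is a Nash equilibrium for player $i$ to use $x^i_s$ when called at $s$.

Define the *gap* of $P$ to be $G(P)=\max_iG_i(P)$, where

$$G_i(P)=\int_0^1E\max_bz^i_s(b)\,ds-E\,u_i(C_1).$$

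Distributions on paths carry the weak topology, with the Prokhorov metric $d$.

**Lemma 1** *The gap is nonnegative, convex and lower semicontinuous, and it vanishes exactly on $\Sigma$. The sets $\Sigma$ and $\sigma$ are compact and convex. Every mixture of Nash equilibria belongs to $\sigma$, and $\sigma\subseteq\pi$.*

PROOF: Since $x^i_s$ is $\mathcal F_s$-measurable,

$$E\,u_i(C_1)=\int_0^1E(x^i_s\cdot v^i)\,ds=\int_0^1E(x^i_s\cdot z^i_s)\,ds.$$

So $G\ge0$, with equality exactly on $\Sigma$.

Next, $E\max_bz^i_s(b)$ is the supremum of $E(\phi\cdot v^i)$ over measurable maps $\phi$ from paths up to $s$ into mixed actions. Continuous maps give the same supremum, because they are dense in $L^1$. For continuous $\phi$, the expectation is linear and continuous in $P$. The supremum is therefore convex and lower semicontinuous. It is nondecreasing in $s$, and its integral is again convex and, by Fatou's lemma, lower semicontinuous. The term $E\,u_i(C_1)$ and the outcome are linear and continuous in $P$. This gives the claims about $G$, and the compactness and convexity of $\Sigma$ and $\sigma$.

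If $x^*$ is a Nash equilibrium, the path $C_s=sx^*$ is a staggered equilibrium. Convexity gives the mixtures. Finally, in the outcome of a staggered equilibrium, the gain from replacing $a$ by $b$ is

$$E\big[C^i_1(a)(v^i(b)-v^i(a))\big]=\int_0^1E\big[x^i_s(a)(z^i_s(b)-z^i_s(a))\big]\,ds\le0.\qquad\square$$

Each period of play in a hierarchy produces a path: $x^i_s$ is the action of rank $k$ in role $i$ when $(k-1)/N<s\le k/N$. Let $P_T$ be the empirical distribution of the first $T$ paths. Its outcome is $D_T$.

**Theorem 3** *For every game and every $\eta>0$ there are $N_0$ and $\epsilon>0$ such that the following holds for all hierarchies with $N\ge N_0$ ranks.*

*(a) If every agent has tolerance at most $\epsilon$, then*
$$\limsup_{T\to\infty}d(P_T,\Sigma)\le\eta .$$

*(b) The same conclusion holds with probability one in the following setting. After each period, the action profile $y_t$ of one random match is made public. All agents are open-minded forecasters of $y_t$ and best reply to their forecasts. The chain of each role reveals forecasts to accuracy $\epsilon$.*

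PROOF: Let $(k-1)/N<s\le k/N$. Under $P_T$, the path up to $s$ is determined by the actions of ranks $1,\dots,k$, and hence by $\omega^{i,k+1}$. So $E\max_bz^i_s(b)\le B_T(\omega^{i,k+1})$. Also $E\,u_i(C_1)=\frac1N\sum_kW^{i,k}_T$. Therefore

$$G_i(P_T)\le\frac1N\sum_{k=1}^NR^{i,k}_T. \tag{6}$$

By Lemma 1, $G$ is bounded below by some $\gamma>0$ on the compact set $\{P:d(P,\Sigma)\ge\eta\}$. It suffices to make the limsup of the right side of (6) less than $\gamma$.

For fictitious players, Theorem 1 bounds it by $(1+m^2/8)/N$. For tolerance $\epsilon$, Lemma 2 in the Appendix bounds it by

$$4\sqrt{m/L}+L^L\epsilon+L/N$$

for every integer $L\ge2$. Choose $L$ first, and then $\epsilon$ and $N_0$. This proves (a).

In (b), the vector $u_i(\cdot,y^{-i}_t)$ has conditional mean $v^i_t$, given the past and all current classes and actions. By the strong law for bounded martingale differences, the sums of the two vectors over each class almost surely differ by $o(T)$. So $R^{i,k}_T$ changes by $o(1)$ if one is replaced by the other, and Theorem 2 applies with $\mathcal Y=S$. □

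Since the outcome is continuous in $P$, the limit points of $D_T$ in a large hierarchy are close to $\sigma$. Can $\Sigma$ be replaced by a smaller closed set in part (a)? In no game is this possible.

**Theorem 4** *Let $P$ be a staggered equilibrium of any game. For every $N$ there is a hierarchy with $N$ ranks, and all tolerances at most $n\sqrt{m/N}$, in which $P_T$ converges to a limit $Q_N$. Moreover, $Q_N\to P$ as $N\to\infty$.*

PROOF: Draw $C$ from $P$. Independently, draw $s_k$ uniformly from $((k-1)/N,k/N]$ for each $k$. Given these, draw the actions $a^{i,k}$ independently from $x^i_{s_k}$. Let $\hat C$ be the path formed by these actions, let $Q_N$ be its distribution, and put $\hat v^i=u_i(\cdot,\hat C^{-i}_1)$.

Given $C$, the actions of different ranks are independent, and $\hat C^j_{k/N}$ has mean $C^j_{k/N}$. The variances of its coordinates add to at most $1/N$, so

$$E\|\hat C^j_{k/N}-C^j_{k/N}\|_1\le\sqrt{m/N}. \tag{7}$$

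Paths are uniformly Lipschitz, so $\hat C-C$ tends to zero uniformly, in probability. Thus $Q_N\to P$.

Now fix a deterministic sequence of action arrays from the finite support of $Q_N$, with limiting frequencies $Q_N$. Let the agents follow this schedule. An agent of rank $k$ classifies each period by the scheduled actions of ranks $1,\dots,k$ in all roles. This is a hierarchy, and $P_T\to Q_N$.

Consider the agent of rank $k$ in role $i$, and write $c$ for her class. Her class averages converge to $E(\hat v^i\mid c)$, so her tolerance is

$$\max_\phi E\big[\hat v^i(\phi(c))-\hat v^i(a^{i,k})\big],$$

where $\phi$ ranges over maps from classes to actions.

Condition on $s_1,\dots,s_k$. The class $c$ then depends on $C$ only through the path up to $s_k$. So the conditional mean of $v^i$, given that path and $c$, is $z^i_{s_k}$. The action $a^{i,k}$ maximizes this vector almost surely. Hence the displayed expectation would be at most zero with $v^i$ in place of $\hat v^i$.

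Each coordinate of $\hat v^i-v^i$ is at most $\frac12\sum_{j\ne i}\|\hat C^j_1-C^j_1\|_1$ in absolute value. The bound on the tolerance follows from (7). □

The use of a schedule is borrowed from Foster and Vohra's converse theorem. Like theirs, Theorem 4 describes a whole class of rules. It does not say which staggered equilibria the plain hierarchy selects.

Staggered equilibria can do better than mixtures of Nash equilibria. Consider Aumann's (1974) example, shown before its payoffs are rescaled.

**Chicken**

| | Yield | Dare |
|---|---|---|
| Yield | 6, 6 | 2, 7 |
| Dare | 7, 2 | 0, 0 |

Dare is a best reply when the opponent dares with probability at most $1/3$, and Yield when that probability is at least $1/3$. Let everyone yield until $s=1/3$. A fair coin then picks one role, whose remaining agents dare, while the other role goes on yielding.

The early agents expect to meet Dare with probability $1/3$, so they are indifferent. The later ones expect it with probability $0$ or $2/3$, and reply correctly. The outcome puts $1/3$ on each cell other than (Dare, Dare), which is Aumann's correlated equilibrium. Its total payoff is 10, while no Nash equilibrium gives more than $28/3$.

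## 5 The Shapley Game and Hierarchical Play

We return to the game that defeats fictitious play. Actions are numbered modulo 3. Row wants to match Column, and Column wants to be one step ahead of Row.

**The Shapley Game**

| | 1 | 2 | 3 |
|---|---|---|---|
| 1 | 1, 0 | 0, 1 | 0, 0 |
| 2 | 0, 0 | 1, 0 | 0, 1 |
| 3 | 0, 1 | 0, 0 | 1, 0 |

In the unique Nash equilibrium both players mix uniformly. There are many other correlated equilibria. Foster and Vohra single out the one that puts $1/6$ on each of the six cells in which someone wins.

**Theorem 5** *In every staggered equilibrium of the Shapley game, the state $C_1$ is the Nash equilibrium with probability one.*

PROOF: Write $X=C^1_1$ and $Y=C^2_1$. Let $X_s$ and $Y_s$ be their conditional means given $\mathcal F_s$, and let $D$ be the outcome. Action $a$ is worth $Y_s(a)$ to Row and $X_s(a-1)$ to Column. For each $a$,

$$D(a,a)-D(a,a+1)=\int_0^1E\big[x^1_s(a)\,(Y_s(a)-Y_s(a+1))\big]\,ds,$$

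$$D(a-1,a)-D(a,a)=\int_0^1E\big[x^2_s(a)\,(X_s(a-1)-X_s(a))\big]\,ds.$$

In equilibrium the terms inside the expectations are nonnegative. The six left sides add to zero, so all these terms vanish. Hence there is a set $J\subseteq(0,1)$ of full measure such that, for each $s\in J$, almost surely

$$\begin{aligned}x^1_s(a)>0&\ \text{ implies }\ Y_s(a)=Y_s(a+1)\ge Y_s(a+2),\\ x^2_s(a)>0&\ \text{ implies }\ X_s(a-1)=X_s(a)\ge X_s(a+1).\end{aligned} \tag{8}$$

Call a probability vector *tied* if its two largest coordinates are equal. A tied vector is either uniform or has exactly two coordinates above $1/3$. By (8), $X_s$ and $Y_s$ are tied for $s\in J$. Their coordinates are within $1-s$ of those of $X$ and $Y$. So $X$ and $Y$ are tied almost surely.

We next show that once some action has been taken by more than a third of one role, all the remaining agents of the other role act alike.

Fix $s\in J$ and an action $a$, and let $A$ be the event $C^1_s(a)>1/3$. On $A$ we have $X(a)>1/3$. So $a$ is a largest coordinate of $X$, and hence of $X_s$. Since $X_s$ is tied, $A$ is covered, up to a null set, by the two $\mathcal F_s$-measurable events

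$$A_b=A\cap\{X_s(a)=X_s(b)\},\qquad b\ne a.$$

On $A_b$, the variable $X(a)-X(b)$ is nonnegative and has conditional mean zero, so it vanishes almost surely. Thus, for every $r\in J$ with $r\ge s$, we have $X_r(a)=X_r(b)>1/3$ almost surely on $A_b$. The third action $c$ is then the unique smallest coordinate of $X_r$, and (8) forces $x^2_r$ to be the pure action $c-1$. By Fubini's theorem, almost surely on $A$, $Y$ differs from $C^2_s$ in only one coordinate.

The same argument applies with the roles exchanged. We may assume that both conclusions hold for all $a$ and all $s$ in a countable dense subset of $J$.

Let $\tau_i$ be the infimum of the times at which some coordinate of $C^i_s$ exceeds $1/3$, and put $\tau_i=1$ if there are none. Suppose that $\tau_1\le\tau_2$ and that $X$ is not uniform. Then $\tau_1<1$. Letting $s$ decrease to $\tau_1$, we find that $Y$ differs from $C^2_{\tau_1}$ in at most one coordinate. No coordinate of $C^2_{\tau_1}$ exceeds $1/3$, so at most one coordinate of $Y$ does. Being tied, $Y$ is uniform.

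The case $\tau_2\le\tau_1$ is symmetric. So, almost surely, at least one of $X$ and $Y$ is uniform, and then $u_1(X,Y)=u_2(X,Y)=1/3$. Since the gap is zero,

$$\int_0^1E\max_aY_s(a)\,ds=\int_0^1E\max_aX_s(a)\,ds=\frac13 .$$

Thus $X_s$ and $Y_s$ are almost surely uniform for almost every $s$. Letting $s$ tend to 1 shows that $X$ and $Y$ are both uniform. □

**Corollary** *Let $\eta>0$. In the Shapley game, for every hierarchy of fictitious players with sufficiently many ranks, the periods in which some coordinate of the state differs from $1/3$ by more than $\eta$ have upper density at most $\eta$.*

PROOF: Apply Theorem 3 with $\eta/2$. For large $T$, $P_T$ is at Prokhorov distance less than $\eta$ from a distribution under which the state is almost surely uniform. □

The corollary concerns play in individual periods, as well as its time average. One fictitious player in each role cycles forever, while many of them, watching one another, stay near the Nash equilibrium. They pay for this. The correlated equilibrium on six cells gives each role $1/2$, and a large hierarchy earns about $1/3$.

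## Postscript

Several ingredients above have earlier sources. Fictitious play within classes is due to Fudenberg and Levine (1999), who smooth it so that each player has no regret. Unsmoothed fictitious play has no regret when it switches rarely, or runs in continuous time (Fudenberg and Levine 1995; Monderer, Samet and Sela 1997). That observation lies behind the step from (3) to (4). What Theorem 1 adds is control of the regret caused by rapid switching, which cannot be obtained one agent at a time.

The telescoping in (1) is the idea behind the swap regret algorithms of Dagan, Daskalakis, Fishelson and Golowich (2024) and Peng and Rubinstein (2024). They mix no-regret learners that work on nested blocks of time. Peng (2025), Fishelson, Golowich, Mohri and Schneider (2025), and Fishelson and Mohri (2026) obtain calibration by mixing averages of past outcomes. These constructions prescribe when each component updates and how it weights the past. Our agents are unmodified fictitious players or Bayesians, and the added hypothesis concerns who sees whom.

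Theorem 2 iterates, along a chain, the "calibeating" of Foster and Hart (2023), in which one forecaster improves on another by the amount of the other's miscalibration. Kearns, Roth and Ryu (2025) telescope prediction errors along a path of learners, for data drawn from a fixed distribution. Ranked reasoning is familiar from Camerer, Ho and Chong (2004), and watching one's predecessors from Banerjee (1992). A staggered equilibrium resembles the weak mean field equilibria of Lacker (2016), in which the aggregate is random and agents observe its past.

The refinement itself is not expensive to reach. Inequalities (1) and (6) also hold when ranks take mixed actions. Suppose every role uses the algorithm of Dagan et al. and of Peng and Rubinstein, on a common tree of time blocks with depth $N$ and branching number $M$. Rank $k$ restarts an exponential weights learner in each block of depth $k-1$, and updates it after each of the $M$ sub-blocks. Take $\omega^k$ to be the block of depth $k-1$. The standard bound for exponential weights gives $\tilde R^k_T=O(\sqrt{(\ln m)/M})$ at $T=M^N$, and so

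$$G(P_T)\le 1/N+O\big(\sqrt{(\ln m)/M}\big).$$

Their algorithm therefore attains more than correlated equilibrium. For fixed accuracy it does so in polynomial time whenever expected payoffs can be computed in polynomial time. In contrast, approximating a Nash equilibrium of a polymatrix game to some fixed accuracy is PPAD-complete (Rubinstein 2018). We have no comparable bound on the speed of the plain hierarchy, whose number of classes can be exponential in $N$.

## Appendix

This appendix proves the bound used in Theorem 3(a) for agents with positive tolerance. The idea is that a fictitious player does well against a moving average of the payoffs, and the errors made by passing to moving averages are nearly orthogonal across ranks.

**Lemma 2** *In a chain of $N$ agents with tolerances at most $\epsilon$, for any payoff sequence as in Theorem 1 and any integer $L\ge2$,*
$$\limsup_{T\to\infty}\frac1N\sum_{k=1}^NR^k_T\le4\sqrt{m/L}+L^L\epsilon+\frac LN.$$

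PROOF: Cut the chain into consecutive chains of length $L$. Fewer than $L$ agents are left over, and each has $R^k_T\le1$. So it suffices to show, for a chain of length $L$, that

$$\limsup_T\sum_kR^k_T\le4\sqrt{mL}+L^{L+1}\epsilon. \tag{9}$$

Fix $T$, and put $\theta_k=L^{-k}$. Take a nonempty class of agent $k$, and renumber its periods up to $T$ as $1,\dots,\ell$. Let $h=\lceil\theta_k\ell\rceil$. Let $g_j$ be the unit vector of her action in period $j$, with $g_j=0$ for $j>\ell$. Define

$$\bar g_j=\frac1h(g_{j+1}+\dots+g_{j+h}),\qquad f_j=\bar g_j-g_j .$$

Let $U_j=v_1+\dots+v_j$ and $V_j=\max_bU_j(b)$, both zero for $j\le0$. We have

$$g_j\cdot U_{j-1}\ge V_{j-1}-\ell e_j,\qquad g_j\cdot U_{j-1-h}\le V_{j-1-h}.$$

Subtract, and sum over $j=1,\dots,\ell$:

$$h\sum_j\bar g_j\cdot v_j\ \ge\sum_{j=\ell-h}^{\ell-1}V_j-\ell\sum_je_j\ \ge\ h(V_\ell-h)-\ell\sum_je_j .$$

Hence

$$V_\ell-\sum_jg_j\cdot v_j\le h+\frac1{\theta_k}\sum_je_j+\sum_jf_j\cdot v_j .$$

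Doing this in every class defines a vector $f^k_t$ for each $t\le T$. Write $\langle f,f'\rangle=\frac1T\sum_{t\le T}f_t\cdot f'_t$. Summing over the finitely many classes gives

$$\tilde R^k_T\le\theta_k+\frac{\epsilon}{\theta_k}+\langle f^k,v\rangle+o(1). \tag{10}$$

The vectors $g_j$ and $\bar g_j$ are nonnegative, with coordinates adding to at most one. So $\|f^k_t\|_\infty\le1$ and $\langle f^k,f^k\rangle\le2$. Along a class of agent $k$, the partial sums of $f^k$ are

$$\sum_{j\le J}f_j=\frac1h\sum_{r=1}^h\Big(\sum_{j=J+1}^{J+r}g_j-\sum_{j=1}^rg_j\Big),$$

and these have 1-norm at most $h+1\le\theta_k\ell+2$. Moreover, $\|\bar g_{j+1}-\bar g_j\|_\infty\le1/h$. So the total variation of $\bar g^k$ along the class, in the maximum norm, is at most $1/\theta_k$.

Now let $k'<k$. A class of agent $k$ lies within one class of agent $k'$, and the action of $k'$ is constant on it. So $f^{k'}$ has total variation at most $1/\theta_{k'}$ along it. Summation by parts bounds the absolute value of $\sum f^{k'}_t\cdot f^k_t$ over this class by $(\theta_k\ell+2)(1+1/\theta_{k'})$. Adding over classes,

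$$|\langle f^{k'},f^k\rangle|\le\frac{2\theta_k}{\theta_{k'}}+o(1)\le\frac2L+o(1).$$

Thus $F=\sum_kf^k$ satisfies $\langle F,F\rangle\le4L+o(1)$. Since $\langle v,v\rangle\le m$, the Cauchy–Schwarz inequality gives $\langle F,v\rangle\le2\sqrt{mL}+o(1)$.

Sum (10) over $k$, and use (1) and $\sum_k\theta_k\le1$. The result is

$$\sum_kR^k_T\le2+2\sqrt{mL}+L^{L+1}\epsilon+o(1),$$

which implies (9). □
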